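# When is the quadratic semi-definite programming approach to partial additive constants exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Xiu showed that a convex quadratic semi-definite programming (QSDP) model recovers the minimal partial additive constant in multidimensional scaling if a Lagrange multiplier exists. They also showed that feasibility guarantees a multiplier when the perturbation matrix is positive semi-definite. We allow any number of constants, attached to arbitrary index sets, and find all families of index sets for which the multiplier hypothesis can be dropped. For these families the model is exact on every feasible dissimilarity matrix with positive off-diagonal entries, once the penalty parameter exceeds a data-dependent threshold. They fall into five types, all of which occur. For one index set and at least four objects, the condition of Qi and Xiu is necessary. When each adjustable pair has its own constant, exactness on all such data holds if and only if the fixed pairs form a forest or a Hamiltonian cycle.

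**Keywords:** partial additive constant; multidimensional scaling; semi-definite programming; exact penalty; Lagrange multiplier

**AMS Subject Classification:** 90C22; 90C25; 90C46

## 1. Introduction

Let $D=(d_{ij})$ record the dissimilarities between $n\ge3$ objects. As in [1, Equation (10)], we take $D$ to be *semi-metric*: it is symmetric, $d_{ii}=0$, and $d_{ij}>0$ for $i\ne j$. By Schoenberg's theorem [2], the $d_{ij}$ are Euclidean distances exactly when
$$B:=-\tfrac12H(D\circ D)H,\qquad H:=I-\tfrac1nee^T,$$
is positive semi-definite. Here $e$ is the all-ones vector and $\circ$ is the entrywise product. The classical remedy for an indefinite $B$ adds one constant to all squared dissimilarities [3]. Bénasséni [4] proposed adding it only on a chosen set of pairs.

We treat several such sets at once. Let $\mathcal B_1,\dots,\mathcal B_k$ be non-empty, possibly overlapping sets of unordered pairs, with adjacency matrices $\Delta^1,\dots,\Delta^k$. Put $A_\ell:=-\frac12H\Delta^\ell H$ and $\mathcal Ac:=\sum_\ell c_\ell A_\ell$. The partial additive constant problem is
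$$\min_{c\in\mathbb R^k}\ \tfrac12\|c\|^2\quad\text{s.t.}\quad B+\mathcal Ac\succeq0. \tag{1}$$
We call $D$ *feasible* if (1) is, and then write $c_*$ for the unique solution.

For $k=1$, Qi and Xiu [1] replaced (1) by a strictly feasible QSDP with a penalty parameter $\rho$. Their main result [1, Theorem 4.1] says that this model returns $c_*$ for large $\rho$, provided that (1) has a Lagrange multiplier. That hypothesis involves the unknown solution. They removed it when $A_1\succeq0$ [1, Corollary 4.2], and they handled several index sets only one after another.

Later work includes another convex model for the additive constant [5] and eigenvalue methods that compute the feasible interval when $k=1$ [6]. The link between exact penalties and multipliers is classical [7]. Pataki [8] characterized when one given semi-definite system has multipliers for all linear objectives, and Schurr, Tits and O'Leary [9] characterized the absence of duality gaps for all data. A two-way alternative for subspaces satisfying a spanning condition appears in the recent work [10, Theorem 3.6] on error bounds. For matrix completion, Tanigawa [11] showed how degeneracy depends on the pattern of fixed entries, and he also considered non-degenerate inputs.

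The main contribution of this paper is a necessary and sufficient condition, on the index sets alone, for the QSDP model to be exact on every feasible semi-metric $D$ (Theorem 4.1). The answer consists of five types of families. Positivity of the dissimilarities matters here. Three of the types would lose exactness if zero dissimilarities were allowed, so they cannot be found by asking for multipliers at all right-hand sides. To our knowledge, these three types and the completeness of the list are new.

Section 2 fixes notation. Section 3 studies the multipliers of (1) and proves the classification. Section 4 applies it to the QSDP model, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Let $E:=e^\perp$. For a subspace $U$, let $P_U$ be the orthogonal projector onto $U$, let $\mathcal S(U)$ be the symmetric matrices with range in $U$, and let $\mathcal S_+(U)$ be the positive semi-definite ones among them. We write $V\ominus U$ for the orthogonal complement of $U$ in $V$. The adjoint of $\mathcal A$ is $\mathcal A^*Z=(\langle A_\ell,Z\rangle)_\ell$.

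For $i\ne j$ put $f_{ij}:=e_i-e_j$ and $a_{ij}:=\mathcal A^*(f_{ij}f_{ij}^T)=(\Delta^\ell_{ij})_\ell\in\{0,1\}^k$. Then
$$f_{ij}^T(B+\mathcal Ac)f_{ij}=d_{ij}^2+\langle a_{ij},c\rangle. \tag{2}$$
Conversely, any $B\in\mathcal S(E)$ with all $f_{ij}^TBf_{ij}>0$ comes from the semi-metric given by $d_{ij}^2=f_{ij}^TBf_{ij}$. A pair is *fixed* if it lies in no index set, that is, if $a_{ij}=0$.

A *Lagrange multiplier* of (1) is a matrix $Z$ with
$$Z\succeq0,\qquad \mathcal A^*Z=c_*,\qquad Z(B+\mathcal Ac_*)=0. \tag{3}$$
If $Z$ is one, so is $HZH\in\mathcal S_+(E)$.

For $U\subseteq E$ define
$$J_0(U):=\{h:(\mathcal Ah)P_U=0\}\ \subseteq\ J_1(U):=\{h:P_U(\mathcal Ah)P_U=0\},$$
and note that
$$J_1(U)^\perp=\mathcal A^*(\mathcal S(U)). \tag{4}$$
We call $U$ *regular* if $J_0(U)=J_1(U)$, and a matrix regular if its range is. This is Pataki's 'Good condition 2' [8, Theorem 2].

Let $K:=\{x\in E:A_\ell x=0\ \forall\ell\}$ and $R:=E\ominus K$. Since $A_\ell=P_RA_\ell P_R$, a subspace $U$ is regular if and only if $P_RU$ is. The following objects depend only on the index sets.

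**Definition 2.1.** Let
$$\mathcal C:=\{Z\in\mathcal S_+(R):\mathcal A^*Z=0\},\qquad M:=\operatorname{span}\mathcal C.$$
Let $N$ be the range of a member of $\mathcal C$ of largest rank, and let $w:=\dim N$.

If $K=\{0\}$, let $G$ be the graph of fixed pairs. Otherwise let $G$ have no edges. For an edge $ij$ of $G$, we call $f_{ij}$ an *edge vector* and $f_{ij}f_{ij}^T\in\mathcal C$ an *edge matrix*. Let $M_G$ be the span of the edge matrices.

A matrix $Z\in\mathcal C$ is *admissible* if its range contains no edge vector.

Three elementary facts will be used often.

* A matrix $Z\in\mathcal C$ is admissible if and only if some $x\in N$ satisfies $Zx=0$ and $\langle f,x\rangle\ne0$ for all edge vectors $f$. Indeed, a real vector space is not a finite union of proper subspaces.
* No rank-one matrix $uu^T\in\mathcal C$ is regular. Here $J_1(\mathbb Ru)=\mathbb R^k$, so regularity would give $u\in K\cap R=\{0\}$.
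* Let $0\ne Z\in\mathcal C$ have range $U$, and put $M_U:=\{Y\in\mathcal S(U):\mathcal A^*Y=0\}$. Then $\{Y\in\mathcal C\cap\mathcal S(U):\operatorname{tr}Y=1\}$ is a compact convex set of dimension $\dim M_U-1$. Its relative boundary consists of its members of rank less than $\dim U$. We call $Z$ *extreme* if $\dim M_U=1$. Note that $M_N=M$.

The *graph* of a symmetric matrix joins $i\neq j$ when the $(i,j)$ entry is non-zero. We call a symmetric matrix a *Perron matrix* if its off-diagonal entries are non-positive and its graph is connected. Every $1\times1$ matrix qualifies.

**Lemma 2.2.** (i) *A positive semi-definite Perron matrix has a kernel of dimension at most one.*

(ii) *Let $S$ be symmetric. Suppose that for every positive vector $y$ there is a diagonal $\Theta$ such that $S+\Theta\succeq0$ has kernel $\mathbb Ry$. Then $S$ is a Perron matrix.*

*Proof.* Part (i) is the Perron–Frobenius theorem. For (ii), we have $0\le y_i(S+\Theta)_{ii}=-\sum_{l\ne i}S_{il}y_l$. Taking $y_j=1$ and letting the other coordinates tend to zero gives $S_{ij}\le0$. If the graph were disconnected, the restriction of $y$ to one component would be a second kernel vector. ∎

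We also use the existence of multipliers under Slater's condition [12], invariance of domain, and the basic properties of the Brouwer degree [13].

## 3. Partial additive constant problem

### 3.1. Existence of Lagrange multipliers

The first lemma is a facial reduction argument [14] in the form used by Pataki [8]. We include a proof because our objective is not linear.

**Lemma 3.1.** *Let $D$ be feasible and $X_*:=B+\mathcal Ac_*$. Let $Z_0$ have largest rank among the $Z\in\mathcal S_+(E)$ with $\mathcal A^*Z=0$ and $ZX_*=0$. If $Z_0$ is regular, then (1) has a Lagrange multiplier.*

*Proof.* Let $U$ be the range of $Z_0$, and put $U':=E\ominus U$ and $J:=J_0(U)=J_1(U)$. For $h\in J$ we have $X_*+\mathcal Ah\in\mathcal S(U')$.

We claim that one of these matrices is positive definite on $U'$. Otherwise, separation gives $0\ne Y\in\mathcal S_+(U')$ with $\mathcal A^*Y\perp J$ and $\langle Y,X_*\rangle=0$. By (4), $\mathcal A^*(Y+Y')=0$ for some $Y'\in\mathcal S(U)$. For large $s$, the matrix $Y+Y'+sZ_0$ contradicts the maximality of the rank of $Z_0$.

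So the problem of minimizing $\frac12\|c_*+h\|^2$ over $h\in J$, subject to $X_*+\mathcal Ah\in\mathcal S_+(U')$, satisfies Slater's condition. Its solution is $h=0$. Hence there is $Y\in\mathcal S_+(U')$ with $YX_*=0$ and $c_*-\mathcal A^*Y\perp J$. By (4), $c_*=\mathcal A^*(Y+Y')$ for some $Y'\in\mathcal S(U)$. Then $Y+Y'+sZ_0$ satisfies (3) for large $s$. ∎

In the other direction, the counterexample must be a genuine semi-metric.

**Lemma 3.2.** *Let $Z\in\mathcal S_+(E)$ satisfy $\mathcal A^*Z=0$. Suppose that its range $U$ is not regular and contains $f_{ij}$ for no fixed pair $ij$. Then (1) has no Lagrange multiplier for some feasible semi-metric $D$.*

*Proof.* Choose $0\ne g\in J_1(U)\cap J_0(U)^\perp$. Let $a$ be the sum of the $a_{ij}$ over the pairs with $f_{ij}\in U$. Each of these $a_{ij}$ lies in $J_1(U)^\perp\subseteq J_0(U)^\perp$ by (4). For $\varepsilon>0$ put
$$c^0:=\varepsilon(g-a),\qquad B:=P_{E\ominus U}-\mathcal Ac^0.$$
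If $f_{ij}\in U$, then $f_{ij}^TBf_{ij}=\varepsilon\langle a_{ij},a\rangle\ge\varepsilon$, because the pair is not fixed and all the summands of $a$ are non-negative. If $f_{ij}\notin U$, then $f_{ij}^TBf_{ij}>0$ for small $\varepsilon$. So $B$ comes from a semi-metric, and $c^0$ is feasible.

For any feasible $c$ we have $\langle Z,B+\mathcal Ac\rangle=0$. Thus $(B+\mathcal Ac)P_U=0$, that is, $c-c^0\in J_0(U)$. Since $c^0\perp J_0(U)$, we get $c_*=c^0$.

A multiplier in $\mathcal S_+(E)$ would lie in $\mathcal S(U)$, and (4) would give $\langle c_*,g\rangle=0$. But $\langle c_*,g\rangle=\varepsilon\|g\|^2>0$. ∎

**Proposition 3.3.** *Problem (1) has a Lagrange multiplier for every feasible semi-metric $D$ if and only if every admissible matrix is regular.*

*Proof.* (Sufficiency) Take $Z_0$ as in Lemma 3.1. For a fixed pair, (2) gives $f_{ij}^TX_*f_{ij}=d_{ij}^2>0$, so $f_{ij}$ is not in the range of $Z_0$. Hence $P_RZ_0P_R$ is admissible, whether or not $K=\{0\}$. It is therefore regular, and so is $Z_0$. Lemma 3.1 applies.

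(Necessity) Let $Z$ be admissible and not regular, with range $U$. If $K=\{0\}$, apply Lemma 3.2.

Otherwise, fix a unit vector $v\in K$ and put $T:=I+vy^T$ with $y\in R$. Since $A_\ell T=A_\ell$, we have $\mathcal A^*(TZT^T)=0$. The range $TU$ is not regular, because $P_RTU=U$. If $f_{ij}\in TU$, then $P_Rf_{ij}\ne0$ and $\langle y,P_Rf_{ij}\rangle=\langle v,f_{ij}\rangle$. Choose $y$ outside these finitely many affine hyperplanes, and apply Lemma 3.2 to $TZT^T$. ∎

### 3.2. Ranks of admissible matrices

**Lemma 3.4.** *Assume that every admissible matrix is regular. Let $V$ be the range of a member of $\mathcal C$, and let $m:=\dim V$. Suppose that non-zero admissible matrices with range properly inside $V$ exist, and that all of them are extreme. Then $\dim M_V=m+1$, all of them have rank $m-1\ge2$, and two of them have different ranges.*

*Proof.* Let $Z$ be such a matrix, with range $U$. Put $U':=V\ominus U$, $r:=\dim U$ and $p:=\dim U'$. We have $r\ge2$, since $Z$ is regular. Write matrices in blocks with respect to $U\oplus U'$, and let $M'$ consist of the members of $M_V$ whose lower right block is zero.

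For $u\in U$ and $v\in U'$, the vector $\mathcal A^*(uv^T+vu^T)$ is orthogonal to $J_0(U)=J_1(U)$. By (4), every off-diagonal block therefore occurs in $M'$. The members of $M'$ with zero off-diagonal block form $M_U=\mathbb RZ$, so $\dim M'=1+rp$. Since $M_V$ also contains a matrix that is positive definite on $V$,
$$\dim M_V\ge2+rp,\qquad\text{with equality if }p=1. \tag{5}$$

Next we construct an admissible matrix of rank $m-1$. By subtracting a member of $M'$ from a positive definite member of $M_V$, and then adding a multiple of $Z$, we obtain $Y_1=\operatorname{diag}(P_1,Q)\in M_V$ with $P_1,Q\succ0$.

Every edge vector $f\in V$ has $P_{U'}f\ne0$. So we can choose $0\ne v\in U'$ with $\langle Q^{-1}v,f\rangle\ne0$ for all of them. Fix $0\ne u\in U$ and take
$$Y_2=\begin{pmatrix}P_2&uv^T\\vu^T&0\end{pmatrix}\in M'.$$
By adding multiples of $Z$, we can make the least eigenvalue of $P_2$ as large as we wish.

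For $\delta\ge0$, the Schur complement of the upper left block in $Y_2+\delta Y_1$ is
$$\delta Q-\alpha(\delta)vv^T,\qquad\alpha(\delta):=u^T(P_2+\delta P_1)^{-1}u.$$
The function $\alpha$ is continuous, positive and bounded, so $\delta=\alpha(\delta)\,v^TQ^{-1}v$ for some $\delta>0$. For this $\delta$, the Schur complement is positive semi-definite with kernel $\mathbb RQ^{-1}v$. Hence $Z':=Y_2+\delta Y_1\in\mathcal C$ has rank $m-1$, and its kernel in $V$ is spanned by
$$x=\bigl(-(v^TQ^{-1}v)(P_2+\delta P_1)^{-1}u,\ \ Q^{-1}v\bigr).$$
The first component is non-zero, and it is arbitrarily small when $P_2$ is large. Thus $x$ is orthogonal to no edge vector in $V$. So $Z'$ is admissible, and its range differs from $U$.

Applying (5) to $Z'$ gives $\dim M_V=m+1$. Applying it to $Z$ then gives $rp\le r+p-1$, that is, $(r-1)(p-1)\le0$. Hence $p=1$. ∎

The topological step in the next proof is Barvinok's [15]. When $G$ has no edges, the lemma is an alternative of the kind found in [10], and we claim no novelty for that case.

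**Lemma 3.5.** *If every admissible matrix is regular, then every non-zero admissible matrix is extreme.*

*Proof.* Otherwise, take a non-zero, non-extreme admissible matrix of least rank $m$, with range $V$. All members of $\mathcal C\cap\mathcal S(V)$ are admissible. Those of trace one form a convex body with non-empty relative boundary $\Sigma$, and the members of $\Sigma$ are extreme by minimality.

By Lemma 3.4, $m\ge3$, the set $\Sigma$ is homeomorphic to the sphere $S^{m-1}$, and each member of $\Sigma$ has a one-dimensional kernel in $V$. The kernel map $\Sigma\to\mathbb RP^{m-1}$ is continuous, and it is injective by extremality. By invariance of domain its image is open. The image is also compact, so the map is a homeomorphism. This is impossible, since $S^{m-1}$ is simply connected and $\mathbb RP^{m-1}$ is not. ∎

**Proposition 3.6.** *Suppose that $G$ has an edge, and consider the condition*
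$$N\text{ is regular},\quad\dim M=w+1,\quad\text{every non-zero admissible matrix has rank }w-1. \tag{6}$$

(i) *If (6) holds, then every admissible matrix is regular. Moreover, if $Z\ne0$ is admissible and $x$ spans its kernel in $N$, then $\{Y\in M:Yx=0\}=\mathbb RZ$.*

(ii) *If every admissible matrix is regular and a non-zero one exists, then (6) holds.*

*Proof.* (i) Let $Z\neq0$ be admissible, with range $U$. If $Z$ were not extreme, $\mathcal C\cap\mathcal S(U)$ would contain a non-zero admissible matrix of smaller rank. Hence $\{Y\in M:Yx=0\}=M_U=\mathbb RZ$. Counting dimensions shows that $Y\mapsto Yx$ maps $M$ onto $N$.

Let $h\in J_1(U)$. Then $P_N(\mathcal Ah)P_N=xy^T+yx^T$ for some $y\in N$. For all $Y\in M$ we have $0=\langle\mathcal Ah,Y\rangle=2y^TYx$, so $y=0$. Therefore $h\in J_1(N)=J_0(N)\subseteq J_0(U)$.

(ii) Since $N$ contains an edge vector, no admissible matrix has range $N$. Lemmas 3.5 and 3.4, the latter with $V=N$, give the last two assertions of (6). They also give two regular subspaces $U_1,U_2$ with $U_1+U_2=N$. Hence $J_1(N)\subseteq J_0(U_1)\cap J_0(U_2)=J_0(N)$. ∎

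### 3.3. Classification of the index sets

Suppose that $G$ is a forest with $t\ge1$ edges. *Orienting* the edges means choosing signs for the edge vectors $f_1,\dots,f_t$. These vectors are linearly independent. Complete them to a basis of $N$, forming the columns of a matrix $T$, and identify $TYT^T\in M$ with
$$Y=\begin{pmatrix}Y_{11}&Y_{21}^T\\Y_{21}&Y_{22}\end{pmatrix},$$
where $Y_{11}$ is $t\times t$ and $Y_{22}$ has order $q:=w-t$. Then $M_G$ consists of the diagonal matrices supported in the first block.

We identify a kernel vector $x\in N$ with $T^Tx=(y,z)\in\mathbb R^t\times\mathbb R^q$, so that $y_i=\langle f_i,x\rangle$. When $Y_{22}\succ0$, put $S(Y):=Y_{11}-Y_{21}^TY_{22}^{-1}Y_{21}$.

**Definition 3.7.** The family $\mathcal B_1,\dots,\mathcal B_k$ is of

* **type I** if $G$ is a forest (possibly without edges) and $M=M_G$;
* **type II** if $N$ is regular, $G$ has no edges and $\dim M=1$;
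* **type III** if $N$ is regular, the edges of $G$ form a single cycle and $M=M_G$;
* **type IV** if $N$ is regular, $G$ is a forest with $t=w\geq2$ edges, $\dim M=w+1$ and, for some orientation, $M$ contains a Perron matrix whose graph is bipartite;
* **type V** if $N$ is regular, $G$ is a forest with $1\le t<w$ edges, $\dim M=w+1$, the blocks $Y_{22}$ of the members of $M$ form a one-dimensional space and, for some orientation, $S(Y)$ is a Perron matrix whenever $Y\in M$ and $Y_{22}\succ0$.

Sign patterns like those in types IV and V are known to make semi-definite relaxations of quadratic programs exact [16, 17]. The main work here is to show that nothing else can happen. This rests on a parity lemma. Its midpoint step is the one familiar from the quadratic case of the Jacobian conjecture.

**Lemma 3.8.** *Let $\mathcal V$ be a real vector space of dimension $q+1\ge2$. Let $Q$ and $b$ be linear maps from $\mathcal V$ to the symmetric $q\times q$ matrices and to $\mathbb R^q$, respectively. Suppose that, for every $z\in\mathbb R^q$, the solutions $Y$ of*
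$$b(Y)+Q(Y)z=0 \tag{7}$$
*form a line spanned by an element with $Q(Y)\succ0$. Then the image of $Q$ is one-dimensional.*

*Proof.* Assume that the image has dimension $m+1$ with $m\ge1$. Choose a basis $Y_0,\dots,Y_q$ of $\mathcal V$ whose images $Q_i:=Q(Y_i)$ satisfy the following:

* $Q_0\succ0$ has trace one;
* $Q_1,\dots,Q_m$ are linearly independent and have trace zero;
* $Q_i=0$ for $i>m$.

Put $b_i:=b(Y_i)$. Non-zero solutions of (7) have $\operatorname{tr}Q(Y)\ne0$. Therefore
$$b_1+Q_1z,\ \dots,\ b_q+Q_qz\quad\text{form a basis of }\mathbb R^q\text{ for every }z. \tag{8}$$
In particular, $\Xi:=\{b_{m+1},\dots,b_q\}^\perp$ has dimension $m$. Define $g:\Xi\to\mathbb R^m$ by
$$g_i(z):=z^TQ_iz+2b_i^Tz,\qquad i=1,\dots,m.$$

If $g(z)=0$, then $z$ is orthogonal to the basis (8) taken at $z/2$, so $z=0$. By (8) at the origin, the derivative of $g$ at $0$ is invertible. Hence $g$ has Brouwer degree $\pm1$ over $0$ on every ball centred at the origin.

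Let $\hat g$ be the quadratic part of $g$. We claim that $\hat g$ vanishes only at $0$. Suppose that $\hat g(v)=0$ with $0\ne v\in\Xi$. For $z=sv$, let $Y=Y_0+\sum_{i\ge1}\lambda_iY_i$ be the solution of (7) with $\operatorname{tr}Q(Y)=1$. Since $Q(Y)\succ0$, the coefficients $\lambda_1,\dots,\lambda_m$ are bounded independently of $s$. The inner product of (7) with $v$ is
$$b_0^Tv+\sum_{i=1}^m\lambda_ib_i^Tv+s\,v^TQ_0v=0,$$
which fails for large $s$. This proves the claim.

It follows that, on a large sphere, $g$ is homotopic to $\hat g$ through maps without zeros. The two maps therefore have the same degree. But $\hat g$ has even degree, because the preimages of a small non-zero regular value come in pairs $\pm z$. This is a contradiction. ∎

**Theorem 3.9.** *Problem (1) has a Lagrange multiplier for every feasible semi-metric $D$ if and only if the family of index sets is of one of the types I–V.*

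*Proof.* By Proposition 3.3, we must decide when all admissible matrices are regular.

**Sufficiency.** In type I, the edge vectors are linearly independent. So every member of $\mathcal C$ is a non-negative combination of edge matrices, and only $0$ is admissible. In type II, every non-zero member of $\mathcal C$ has the regular range $N$.

In the other types we verify (6) and apply Proposition 3.6(i). Let $Z\ne0$ be admissible. It is singular on $N$, so it suffices to show that its kernel in $N$ has dimension at most one.

*Type III.* Orient the $s$ edge vectors cyclically. Their only linear relation is $\sum f_i=0$, and $\dim M=s=w+1$. Write $Z=\sum\omega_if_if_i^T$. For each kernel vector $x\in N$, the numbers $\omega_i\langle f_i,x\rangle$ have a common value $\gamma(x)$.

Some kernel vector has all $\langle f_i,x\rangle\ne0$. Since $Z\ne0$, it follows that all $\omega_i\ne0$. Then $\gamma$ is an injective linear functional on the kernel.

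*Type IV.* Here $M=M_G\oplus\mathbb RY$, where $Y$ is a Perron matrix with a bipartite graph. Reversing the edge vectors in one colour class turns $-Y$ into a Perron matrix. Since $Z\notin M_G$, it is a Perron matrix in one of these two orientations. Lemma 2.2(i) applies.

*Type V.* Either $Z_{22}\succ0$ or $Z_{22}=0$. In the first case, apply Lemma 2.2(i) to $S(Z)$.

In the second case $Z_{21}=0$. Take $Y\in M$ with $Y_{22}\succ0$. The off-diagonal entries of $S(Y+sZ)=S(Y)+sZ_{11}$ are non-positive for all real $s$, so $Z_{11}$ is diagonal. This is impossible for a non-zero admissible $Z$.

**Necessity.** Assume that all admissible matrices are regular.

*Case 1: $G$ has no edges.* Every member of $\mathcal C$ is admissible. Lemma 3.5 gives $\dim M\le1$, and the family is of type I or II.

*Case 2: $G$ contains a cycle.* Label the vertices of the cycle $1,\dots,s$ in order, and consider the standard stress matrix of a stretched cycle (cf. [18]):
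$$Z:=\sum_{i=1}^{s-1}f_{i,i+1}f_{i,i+1}^T-\frac1{s-1}f_{1s}f_{1s}^T.$$
By the Cauchy–Schwarz inequality, $Z\succeq0$, and $Zx=0$ exactly when $x_1,\dots,x_s$ is an arithmetic progression. So $Z\in\mathcal C$ has rank $s-2\ge1$. Its kernel contains a vector with distinct coordinates, so $Z$ is admissible.

Proposition 3.6(ii) gives $w=s-1$. Thus $N$ is the span of the edge vectors of the cycle, and every edge of $G$ joins two vertices of the cycle. A chord would produce a shorter cycle, and hence a smaller value of $w$. So $G$ has no further edges. Finally $\dim M=s=\dim M_G$, and the family is of type III.

*Case 3: $G$ is a forest with $t\ge1$ edges.* If $M=M_G$, the family is of type I. Assume that $M\ne M_G$.

From any $Y\in\mathcal C$, subtract in turn the largest multiple of each edge matrix that preserves positive semi-definiteness. Each step removes that edge vector from the range, and ranges never grow. Thus
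$$\text{every member of }\mathcal C\text{ is congruent modulo }M_G\text{ to an admissible matrix.} \tag{9}$$
In particular, a non-zero admissible matrix exists, and (6) holds.

Let $\Omega$ be the set of $x=(y,z)$ with all $y_i\ne0$. Let $O\ne\emptyset$ consist of those $x\in\Omega$ that are annihilated by a non-zero member of $\mathcal C$. Such a member is admissible. By Proposition 3.6(i), it has rank $w-1$ and spans $\{Y\in M:Yx=0\}$. Denote its multiple of trace one by $Z(x)$.

By compactness, $O$ is closed in $\Omega$. It is also open. Indeed, the map $Y\mapsto Yx$ is onto at $x\in O$, so its kernel remains a continuously varying line at nearby points $x'$. A generator of that line close to $Z(x)$ has $w-1$ positive eigenvalues and annihilates $x'$, so it is positive semi-definite.

Hence $Z(\cdot)$ is continuous, and $O$ is a union of components of $\Omega$. Any one of these components becomes $\{y>0\}$ after reorientation.

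*Case 3a: $q=0$.* Write $M=M_G\oplus\mathbb RY$, where $Y\ne0$ has zero diagonal. In particular, $t\ge2$. By (9), applied to $Y+sI$ with $s$ large, some $Z(x)$ is congruent modulo $M_G$ to a positive multiple of $Y$. Orient the edges so that this $x$ is positive.

For $y>0$, write $Z(y)=\Theta(y)+\theta(y)Y$ with $\Theta(y)$ diagonal. The continuous function $\theta$ never vanishes, because a diagonal matrix that annihilates $y$ is zero. Hence $\theta>0$, and $Y$ is a Perron matrix by Lemma 2.2(ii).

The same argument shows that $-Y$ is a Perron matrix after a further reorientation. That reorientation changes the sign of every non-zero entry of $Y$, so the graph of $Y$ is bipartite. The family is of type IV.

*Case 3b: $q\ge1$.* Orient the edges so that $\{y>0\}\subseteq O$, and let $x=(y,z)$ with $y>0$. The kernel of $Z(x)$ is $\mathbb Rx$, which contains no non-zero vector of the form $(0,z')$. Hence $Z(x)_{22}\succ0$.

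If $Y\in M$ satisfies $Y_{21}y+Y_{22}z=0$, then adding a suitable member of $M_G$ makes $Y$ annihilate $x$. Therefore
$$Y_{21}y+Y_{22}z=0\iff Y\in\mathbb RZ(x)+M_G. \tag{10}$$
Fix $y>0$ and apply Lemma 3.8 to the $(q+1)$-dimensional space $M/M_G$, with $Q(Y)=Y_{22}$ and $b(Y)=Y_{21}y$. It shows that the blocks $Y_{22}$ form a one-dimensional space.

Finally, let $Y\in M$ have $Y_{22}\succ0$. For any $y>0$, put $z:=-Y_{22}^{-1}Y_{21}y$. By (10), $Y$ is congruent modulo $M_G$ to a multiple of $Z(y,z)$. The multiple is positive, since both lower right blocks are positive definite. So, for some diagonal $\Theta$, the matrix $S(Y)+\Theta$ is positive semi-definite with kernel $\mathbb Ry$. By Lemma 2.2(ii), $S(Y)$ is a Perron matrix. The family is of type V. ∎

In types III–V, each edge matrix is a non-regular member of $\mathcal C$. The construction of Lemma 3.2, with $U=\mathbb Rf_{ij}$ for an edge $ij$, gives data with $d_{ij}=0$ and no multiplier. So these types do depend on the semi-metric property.

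## 4. QSDP formulation

For $\rho>0$, consider
$$\begin{aligned}\min_{c,\,W}\quad&\tfrac12\|c\|^2+\tfrac12\|W-(B+\mathcal Ac)+\rho ee^T\|^2\\ \text{s.t.}\quad&W\ge B+\mathcal Ac,\qquad W\succeq0,\end{aligned} \tag{11}$$
where $\ge$ is entrywise and the matrix norm is the Frobenius norm. For $k=1$ this is model (21) of [1].

The objective is strongly convex. The point $c=0$, $W=B+s(I+ee^T)$ is strictly feasible for large $s$. So (11) has a unique solution $(\bar c,\overline W)$. With $\Gamma:=W-(B+\mathcal Ac)$, this solution is characterized by the existence of symmetric matrices $Z$ and $\Lambda$ such that
$$\begin{gathered}c=\mathcal A^*Z,\qquad Z=\Gamma+\rho ee^T-\Lambda,\\ \Gamma\ge0,\quad\Lambda\ge0,\quad\langle\Lambda,\Gamma\rangle=0,\qquad W\succeq0,\quad Z\succeq0,\quad\langle Z,W\rangle=0.\end{gathered} \tag{12}$$

Call the family of index sets *exact* if, for every feasible semi-metric $D$, there is $\rho_0(D)$ such that $\bar c=c_*$ for all $\rho\ge\rho_0(D)$.

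**Theorem 4.1.** *Let $n\ge3$, and let $\mathcal B_1,\dots,\mathcal B_k$ be arbitrary non-empty sets of pairs.*

(i) *If $D$ is feasible, then $\|\bar c\|\le\|c_*\|$. Moreover, $\bar c=c_*$ if and only if (1) has a Lagrange multiplier $Z$ with $\max_iZ_{ii}\le\rho$.*

(ii) *The family is exact if and only if it is of one of the types I–V.*

(iii) *For every other family, there is a feasible semi-metric $D$ for which $B+\mathcal A\bar c\not\succeq0$ for every $\rho>0$.*

*Proof.* (i) Over $\Gamma\ge0$, the norm $\|\Gamma+\rho ee^T\|$ is minimized only at $\Gamma=0$. Comparison with the feasible point $(c_*,B+\mathcal Ac_*)$ gives $\|\bar c\|\le\|c_*\|$. It also shows that $\bar c=c_*$ forces $\Gamma=0$. In that case, (12) supplies a multiplier $Z=\rho ee^T-\Lambda$ whose entries are at most $\rho$.

Conversely, let $Z$ be a multiplier with $\max_iZ_{ii}\le\rho$. Since $Z\succeq0$, we have $\Lambda:=\rho ee^T-Z\ge0$. So (12) holds with $c=c_*$ and $\Gamma=0$.

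(ii) Combine (i) with Theorem 3.9.

(iii) By Theorem 3.9, some feasible semi-metric $D$ has no multiplier. By (i), $\bar c\ne c_*$ and $\|\bar c\|\le\|c_*\|$ for every $\rho$. Hence $\bar c$ is not feasible for (1). ∎

Part (i) extends [1, Theorem 4.1] to $k$ constants and adds the converse that is usual for exact penalties [7]. Parts (ii) and (iii) determine exactly when its hypothesis can be removed.

If all $A_\ell\succeq0$, then $\sum A_\ell$ is positive definite on $R$. So $\mathcal C=\{0\}$ and the family is of type I. For $k=1$ this recovers [1, Corollary 4.2], which turns out to be best possible.

**Corollary 4.2.** *Let $k=1$ and $n\ge4$. The following are equivalent:*

(a) *the index set is exact;*

(b) $A_1\succeq0$;

(c) *the index set is the edge set of a complete multipartite graph on all $n$ objects.*

*Proof.* We have just seen that (b) implies (a). If (b) fails, then $A_1$ is indefinite on $R$, since $f_{ij}^TA_1f_{ij}=1$ for $ij\in\mathcal B_1$. We then choose $0\ne u\in R$ with $u^TA_1u=0$ that is parallel to no edge vector. This is possible when $K\ne\{0\}$, because there are no edge vectors. It is also possible when $K=\{0\}$, because an indefinite form in $n-1\ge3$ variables vanishes on infinitely many lines. The matrix $uu^T$ is admissible and not regular, so (a) fails by Proposition 3.3 and Theorem 4.1(i).

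If (c) holds, let $\chi_1,\chi_2,\dots$ be the indicator vectors of the parts. Then $A_1=\frac12\sum_pH\chi_p\chi_p^TH\succeq0$.

Conversely, assume (b) and let $ij$ be fixed. Then $A_1f_{ij}=0$, so $\Delta^1f_{ij}$ is a multiple of $e$. Its $i$th entry is zero, so columns $i$ and $j$ of $\Delta^1$ coincide. Hence 'equal or fixed' is an equivalence relation on the objects, which gives (c). ∎

In particular, for $n\ge4$, Bénasséni's within-set perturbation is never exact on a proper subset of at least two objects.

At the other extreme, each adjustable pair may have its own constant. Then (1) is the nearest Euclidean distance matrix problem with prescribed entries.

**Corollary 4.3.** *Suppose that each index set is a single pair, and let $F$ be the graph of fixed pairs. The family is exact if and only if $F$ is a forest or a Hamiltonian cycle.*

*Proof.* The matrices $f_{ij}f_{ij}^T$ form a basis of $\mathcal S(E)$, and those with $ij\in F$ span the kernel of $\mathcal A^*$ in $\mathcal S(E)$. Since $n\ge3$, a vector $v\in E$ lies in $K$ exactly when $v_i=v_j=0$ for every adjustable pair $ij$.

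If $K\ne\{0\}$, then two objects, say $1$ and $2$, lie in no adjustable pair. Take an adjustable pair $ij$ and put $u:=e_1+e_2-2e_i$. Then $\mathcal A^*(uu^T)=0$ and $u\notin K$. So $P_Ruu^TP_R$ is admissible and not regular, and the family is not exact. In this case $n\ge4$ and $F$ contains a triangle, so $F$ is neither a forest nor a Hamiltonian cycle.

If $K=\{0\}$, then $G=F$ and $M=M_G$, so only types I and III are possible. A forest gives type I. A Hamiltonian cycle gives $N=E$, which is regular. Finally, suppose that the edges of $F$ form a cycle that contains $i$ and misses $j$. The matrix $A_\ell$ of the pair $ij$ satisfies $P_NA_\ell P_N=0$ and $A_\ell P_N\ne0$, so $N$ is not regular. ∎

## 5. Examples

**Example 5.1 (Failure for every penalty parameter).** Let $\mathcal B_1=\{12\}$ and take the metric
$$D=\begin{pmatrix}0&4&4&5\\4&0&3&6\\4&3&0&3\\5&6&3&0\end{pmatrix}.$$
Object 3 must be the midpoint of objects 2 and 4. Up to congruence, the only configuration is $(0,4)$, $(-3,0)$, $(0,0)$, $(3,0)$, so $c_*=9$.

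The kernel of $B+9A_1$ in $E$ is spanned by $u=(0,1,-2,1)^T$, and $u^TA_1u=0$. So (3) has no solution, and the QSDP model misses $c_*$ for every $\rho$.

The remaining examples show that types II–V occur. In each of them $K=\{0\}$ and $N=E$. Thus $\mathcal C$ contains a matrix that is positive definite on $E$, and no non-zero combination of the $A_\ell$ is positive semi-definite. The model is nevertheless exact. The computations use $\langle A_\ell,Z\rangle=-\sum_{ij\in\mathcal B_\ell}Z_{ij}$ for $Z\in\mathcal S(E)$.

**Example 5.2 (Type II).** Let $n=5$, and take the nine index sets $\{12,ij\}$ with $ij\ne12$. The kernel of $\mathcal A^*$ in $\mathcal S(E)$ is spanned by $5H-2f_{12}f_{12}^T$. Its eigenvalues on $E$ are $1,5,5,5$.

**Example 5.3 (Type III).** Let $n=4$, $\mathcal B_1=\{13\}$ and $\mathcal B_2=\{24\}$. The fixed pairs form a Hamiltonian cycle.

**Example 5.4 (Types IV and V).** Let $n=4$. In the basis $f_{14},f_{24},f_{34}$, a member of $\mathcal S(E)$ is represented by its leading $3\times3$ block.

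For $\mathcal B_1=\{12,23\}$ and $\mathcal B_2=\{13\}$, the fixed pairs are $14$, $24$ and $34$. For $\mathcal B_1=\{13,23\}$ and $\mathcal B_2=\{12,34\}$, they are $14$ and $24$. The corresponding spaces $M$ consist of the matrices
$$\begin{pmatrix}\alpha_1&-\beta&0\\-\beta&\alpha_2&\beta\\0&\beta&\alpha_3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\alpha_1&\gamma&\beta\\\gamma&\alpha_2&-\beta\\\beta&-\beta&\gamma\end{pmatrix}.$$
In the first family, taking $\beta=1$ and reversing $f_{34}$ gives a Perron matrix whose graph is a path. This family is of type IV.

In the second family, for $\gamma>0$ the off-diagonal entry of $S(Y)$ is $\gamma+\beta^2/\gamma>0$. Reversing $f_{24}$ makes it negative, so this family is of type V.

## 6. Conclusion

The QSDP model of Qi and Xiu extends to any number of partial additive constants. It is exact on all feasible semi-metric data precisely for the five types of families in Definition 3.7. For one constant and at least four objects, positive semi-definiteness of the perturbation matrix is the only way to obtain this guarantee. With several constants there are further exact families, in which no non-zero combination of the perturbation matrices is positive semi-definite.

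Our results concern feasible data, and the required penalty parameter depends on the data. The classification is structural: we do not claim an efficient test for the connectivity condition in type V.
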